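# The Speedup of Nonconvex Federated Multi-Task Learning with Laplacian Regularization: A Cubic Spectral Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $N$ clients train one shared model, each needs $N$ times fewer stochastic gradients than it would alone. Federated multi-task learning (FMTL) instead trains one model per client and couples the models through a graph Laplacian with weight $\eta$. We determine how much of the speedup survives for $\beta$-smooth nonconvex losses. The governing quantity is $\Gamma=\sum_j(1+\eta\lambda_j/\beta)^{-3}$, where the $\lambda_j$ are the Laplacian eigenvalues. We give centralized and decentralized algorithms with speedup $N/\Gamma$ on every graph, under arbitrary data heterogeneity. We then prove a lower bound for all randomized algorithms. It matches this speedup within a factor $O(\log N)$ on every vertex-transitive graph, and within a constant on complete graphs, rings and expanders. For the standard personalized objective, the optimal speedup is $\Theta(\min\{N,(1+\eta/\beta)^3\})$. Linear speedup is therefore possible for it exactly when $\eta=\Omega(\beta N^{1/3})$.

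**Index Terms:** Federated multi-task learning, personalized learning, Laplacian regularization, nonconvex optimization, lower bounds.

## I. Introduction

A basic guarantee of federated learning (FL) [2] is *linear speedup*: the number of samples each client must process is inversely proportional to the number of clients [3]. The guarantee comes from averaging gradients of a single model. When the clients' distributions differ, a single model may serve them poorly. Personalized FL [5], [6] and FMTL [4] therefore keep separate models and penalize their differences.

Dinh, Vu, Tran, Dao and Zhang [1] brought these formulations together through Laplacian regularization, and analyzed the algorithm FedU for nonconvex losses. Their rate is stated in terms of the number $S$ of sampled clients, but in their proof $S$ enters through $S/N$. Suppose all clients participate and each draws $n$ gradients of variance $\sigma^2$. Their leading term is then at least of order $\sqrt{(\beta+\eta\lambda_N)\Delta N\sigma^2/n}$, where $\Delta$ is the initial gap. This is no better than the rate of $N$ isolated clients. It leaves open whether coupling speeds up nonconvex training, and by how much.

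We show that the squared gradient norm attainable in $T$ rounds with $R$ queries per client per round is

$$
O\left(\frac{\beta\Delta}{T}+\sqrt{\frac{\beta\Delta\sigma^2\,\Gamma}{RT}}+\frac{N\sigma^2}{RT}\right),
\qquad
\Gamma=\sum_{j=1}^N\Big(1+\frac{\eta\lambda_j}{\beta}\Big)^{-3}.
\tag{1}
$$

Our contributions are the following.

- We propose FedRM and its decentralized version dFedRM, which attain (1) on every graph. Their momentum parameter is a matrix, the resolvent of the Laplacian.
- We prove a lower bound for arbitrary randomized algorithms with unrestricted messages. On every vertex-transitive graph and for every $\eta$, it shows that $\Gamma$ cannot be reduced by more than a logarithmic factor. To our knowledge, this is the first lower bound for stochastic nonconvex FMTL that captures the effect of the coupling.
- On arbitrary graphs, we show that $\Gamma$ cannot be replaced by anything of smaller order than the number of eigenvalues below a constant multiple of $\beta/\eta$. For strongly irregular graphs, a gap between the bounds remains.

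## II. Related Work

**Federated Learning.** Lower bounds for finding stationary points are due to Carmon et al. [15] and, with noise, to Arjevani et al. [16]. For one shared model, optimal rates are studied in [17] for decentralized nonconvex problems and in [18] for convex problems with intermittent communication. A shared model corresponds to the limit $\eta\to\infty$.

**Personalized Federated Learning.** Elastic averaging [7], the mixture objective [6] and pFedMe [5] all tie local models quadratically to a center. Further upper bounds appear in [12], [13]. Lower bounds and optimal methods are known for convex losses with exact or finite-sum oracles [8], [9].

**Federated Multi-Task Learning.** Wang et al. [10] study convex stochastic FMTL and express the benefit of the graph through the trace of the first power of a resolvent. Nassif et al. [11] analyze strongly convex problems in steady state, and Wan and Vlaski [14] study learned graphs. For nonconvex losses, general results on proximal SGD [19] give the leading term of (1) with $N$ in place of $\Gamma$.

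**Sources of the techniques.** The upper bound uses the Moreau envelope as a potential, following [20], and momentum as a tracking device, as in [21]. The lower bound uses randomly oriented chains with noise at the frontier [15], [16]. It also uses a norm cutoff similar in purpose to the wall of [22], alternating ownership of links [23], and the Goles–Olivos energy for threshold networks [24]. The new ingredients are resolvent momentum and a chain that alternates long collective motions with short hidden deformations of the graph.

## III. Federated Multi-Task Learning: A Spectral View

### A. The Formulation of the Problem

Let $L$ be the Laplacian of an undirected graph on $N\ge2$ clients with nonnegative weights. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_N$, and we put $\lambda_{\rm med}=\lambda_{\lfloor N/2\rfloor+1}$. The models $w_k\in\mathbb R^d$ are the rows of a matrix $W$. Matrices of models and gradients carry the Frobenius norm. The objective is

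$$
J(W)=F(W)+\frac\eta2\operatorname{tr}(W^\top LW),\qquad F(W)=\sum_{k=1}^NF_k(w_k).
\tag{2}
$$

Thus $\nabla J=\nabla F+\eta LW$, as in the analysis of [1].

**Assumption 1 (Smoothness).** Each $\nabla F_k$ is $\beta$-Lipschitz.

**Assumption 2 (Initial gap).** $J(0)-\inf J\le\Delta$.

**Assumption 3 (Bounded variance).** A query $w$ by client $k$ returns an unbiased estimate of $\nabla F_k(w)$ with variance at most $\sigma^2$. Each query uses a fresh independent sample.

An algorithm runs for $T$ rounds. In each round, every client makes $R$ sequential adaptive queries, after which the clients exchange arbitrary messages. The algorithm may be randomized and may know $L,\eta,\beta,\Delta,\sigma$. Write $n=RT$, and let $\widehat W$ be the output. The minimax error is

$$
\mathcal E^*=\sup_d\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla J(\widehat W)\|^2 .
$$

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

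### B. Speedup and the Effective Number of Tasks

For large $T$, isolated clients have error $\Theta(\sqrt{\beta\Delta N\sigma^2/n})$. We therefore define the *optimal speedup* as

$$
\mathsf S=\frac{\beta\Delta N\sigma^2}{n\,(\mathcal E^*)^2}.
$$

Besides $\Gamma$, the results involve

$$
\underline\Gamma=\max_j\ j\Big(1+\frac{\eta\lambda_j}\beta\Big)^{-3},
\qquad
\chi=\sup_{t>0}\frac{N\max_k[(I+tL)^{-4}]_{kk}}{\operatorname{tr}(I+tL)^{-4}} .
$$

The summands of $\Gamma$ are nonincreasing, so

$$
\underline\Gamma\le\Gamma\le(1+\ln N)\,\underline\Gamma .
\tag{3}
$$

The number $\chi\ge1$ measures irregularity. It equals $1$ on vertex-transitive graphs. On a connected graph, each diagonal entry above is $1/N$ plus $(1-1/N)$ times an average of the numbers $(1+t\lambda_j)^{-4}$, $j\ge2$. Hence $\chi\le(\lambda_N/\lambda_2)^4$.

**Relation to conventional FL.** At $\eta=0$ we have $\Gamma=N$. On a connected graph, $\Gamma\to1$ as $\eta\to\infty$. Thus $\Gamma$ acts as an effective number of tasks.

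**Relation to personalized FL.** Minimizing $\sum_k[F_k(w_k)+\frac\eta2\|w_k-w_0\|^2]$ over the center $w_0$ gives (2) with $L=I-\mathbf 1\mathbf 1^\top/N$. We call this the *personalized objective*. It has $\chi=1$ and $\Gamma=1+(N-1)(1+\eta/\beta)^{-3}\le2\underline\Gamma$.

## IV. Federated Multi-Task Learning: Algorithms

### A. FedRM: Centralized Resolvent Momentum

Let $G_b(W)$ be the matrix whose row $k$ averages $b$ fresh stochastic gradients of $F_k$ at $w_k$. A batch may span several rounds.

**Algorithm 1 (FedRM).** The parameters are $K$, $b$ and $b_0$. Set $\mu=1/(8\beta)$ and $A=(I+\mu\eta L)^{-1}$.

1. Set $W_0=0$ and $M_0=G_{b_0}(W_0)$.
2. For $t=0,\dots,K-1$, set
$$
W_{t+1}=A(W_t-\mu M_t),\qquad M_{t+1}=(I-A)M_t+A\,G_b(W_{t+1}).
$$
3. Draw $t^*$ uniformly from $\{0,\dots,K-1\}$ and return $\widehat W=A\big(W_{t^*}-\mu G_{b_0}(W_{t^*})\big)$.

For $T\ge3$, put $T'=\lfloor T/3\rfloor$ and choose

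$$
K=\min\Big\{T',\Big\lceil\sqrt{\beta\Delta n/(\sigma^2\Gamma)}\Big\rceil\Big\},\qquad b=R\lfloor T'/K\rfloor,\qquad b_0=RT'.
\tag{4}
$$

The algorithm then uses at most $T$ rounds.

To see where the cube comes from, consider an eigenvector of $A$ with eigenvalue $a$. The model update multiplies gradient errors along it by $a$, which multiplies their variance by $a^2$. The same damping makes gradients of age $1/a$ harmless. Averaging over that window contributes a third factor $a$.

### B. dFedRM: The Decentralized Version

Chebyshev approximation of the reciprocal gives a polynomial $p$ with

$$
1+x\le 1/p(x)\le 1+x+1/T\qquad(0\le x\le\mu\eta\lambda_N),
\tag{5}
$$

of degree $O(\sqrt{\kappa}\log(\kappa T))$, where $\kappa=1+\eta\lambda_N/\beta$. The algorithm dFedRM replaces $A$ by $p(\mu\eta L)$. It needs no server, and each multiplication takes $\deg p$ exchanges of one vector between neighbors.

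## V. Federated Multi-Task Learning: Convergence Rate

For a random sequence $X$, write $|\!|\!|X|\!|\!|^2=\sum_{t=0}^{K-1}\mathbb E\|X_t\|^2$. The first lemma shows that the delay caused by momentum costs no graph-dependent factor.

**Lemma 1 (Tracking).** Let $E_t=M_t-\nabla F(W_t)$ and $D_t=W_{t+1}-W_t$. Under Assumptions 1 and 3,

$$
|\!|\!|AE|\!|\!|\le\beta|\!|\!|D|\!|\!|+V,\qquad V^2=\sigma^2\Big(\frac{K\operatorname{tr}A^3}{b}+\frac N{b_0}\Big).
$$

*Proof.* See Appendix B.

For comparison we record the strongly convex case. It follows from standard tools and is close to the results of [10].

**Proposition 1 (Strongly convex cases).** Suppose in addition that every $F_k$ is $\alpha$-strongly convex. On every graph, for all sufficiently large $T$, the minimax value of $\mathbb EJ(\widehat W)-\min J$ is

$$
\Theta\Big(\frac{\sigma^2\Gamma_{\rm sc}}{\alpha n}\Big),\qquad \Gamma_{\rm sc}=\sum_j(1+\eta\lambda_j/\alpha)^{-1}.
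$$

*Proof.* See Appendix F.

**Theorem 1 (Convergence in nonconvex cases).** Let Assumptions 1–3 hold and let $T\ge3$. On every graph and for every $\eta\ge0$, FedRM and dFedRM with parameters (4) satisfy

$$
\mathbb E\|\nabla J(\widehat W)\|^2\le C\left(\frac{\beta\Delta}T+\sqrt{\frac{\beta\Delta\sigma^2\Gamma}n}+\frac{N\sigma^2}n\right).
$$

*Proof.* See Appendix C.

**Theorem 2 (Lower bound in nonconvex cases).** There is an absolute constant $c_1>0$ with the following property. Let $N_0=\#\{j:\eta\lambda_j\le c_1\beta\}$, and suppose $n\ge N\sigma^2/(\beta\Delta)$. On every graph and for every $\eta\ge0$,

$$
\mathcal E^*\ge c\left(\frac{\min\{\beta,\eta\lambda_{\rm med}\}\Delta}T+\sqrt{\frac{\beta\Delta\sigma^2\,(N_0+\chi^{-C}\underline\Gamma)}n}+\frac{N\sigma^2}n\right).
$$

*Proof.* See Appendices D and E.

The square-root terms dominate as $T\to\infty$. Together with (3), this gives the main conclusion.

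**Corollary 1 (Optimal speedup).** The following hold for all sufficiently large $T$.

1. On every graph, $cN/\Gamma\le\mathsf S\le CN/N_0$.
2. On every vertex-transitive graph, $cN/\Gamma\le\mathsf S\le CN/\underline\Gamma\le C(1+\ln N)N/\Gamma$.
3. For the personalized objective, $\mathsf S=\Theta\big(\min\{N,(1+\eta/\beta)^3\}\big)$.

The theorems also match at finite $T$. On a vertex-transitive graph with $\eta\lambda_{\rm med}\ge\beta$, they agree in all three terms, apart from the ratio $\Gamma/\underline\Gamma$. In particular, (1) is the minimax rate of the personalized objective, up to a constant, whenever $\eta\ge\beta$, $T\ge3$ and $n\ge N\sigma^2/(\beta\Delta)$. If instead $\eta\lambda_{\rm med}<\beta$, then $\underline\Gamma\ge N/16$, and a vertex-transitive graph admits only constant speedup.

## VI. Examples

The table gives the order of the optimal speedup, with every entry capped at $N$. The strongly convex column is $N/\Gamma_{\rm sc}$. Edges have unit weight except in the first row.

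| Graph | Strongly convex, $g=\eta/\alpha\ge1$ | Nonconvex, $g=\eta/\beta\ge1$ |
|---|---|---|
| Personalized objective | $g$ | $g^3$ |
| Bounded-degree expander | $g$ | $g^3$ |
| Ring | $g^{1/2}$ | $g^{1/2}$ |
| Torus of dimension $q=3,4,5$ | $g$ | $g^{q/2}$ |
| Torus of fixed dimension $q\ge7$ | $g$ | $g^3$ |

The entries follow from $\lambda_j\asymp((j-1)/N)^{2/q}$ on tori and from $\lambda_2\asymp\lambda_N\asymp1$ on expanders. In each row $\Gamma\asymp\underline\Gamma$ and $\chi=O(1)$, so no logarithm is lost.

## VII. Conclusion

Laplacian regularization speeds up nonconvex training under arbitrary heterogeneity. On vertex-transitive graphs, the optimal speedup is determined up to a logarithm by the trace of the cubed resolvent, and resolvent momentum attains it. We have not closed the logarithmic gap in (3) or determined the exact rate when $\chi$ is large. The results assume full participation and fresh samples, and the lower bound uses high dimension.

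## References

[1] C. T. Dinh, T. T. Vu, N. H. Tran, M. N. Dao, H. Zhang, "A new look and convergence rate of federated multi-task learning with Laplacian regularization," arXiv:2102.07148.

[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. P. Karimireddy et al., "SCAFFOLD: Stochastic controlled averaging for federated learning," ICML, 2020.

[4] V. Smith, C.-K. Chiang, M. Sanjabi, A. Talwalkar, "Federated multi-task learning," NeurIPS, 2017.

[5] C. T. Dinh, N. H. Tran, T. D. Nguyen, "Personalized federated learning with Moreau envelopes," NeurIPS, 2020.

[6] F. Hanzely, P. Richtárik, "Federated learning of a mixture of global and local models," arXiv:2002.05516.

[7] S. Zhang, A. Choromanska, Y. LeCun, "Deep learning with elastic averaging SGD," NeurIPS, 2015.

[8] F. Hanzely, S. Hanzely, S. Horváth, P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," NeurIPS, 2020.

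[9] A. Sadiev et al., "Decentralized personalized federated learning: Lower bounds and optimal algorithm for all personalization modes," arXiv:2107.07190.

[10] W. Wang, J. Wang, M. Kolar, N. Srebro, "Distributed stochastic multi-task learning with graph regularization," arXiv:1802.03830.

[11] R. Nassif, S. Vlaski, C. Richard, A. H. Sayed, "Learning over multitask graphs," Parts I and II, IEEE Open J. Signal Process., 2020.

[12] F. Hanzely, B. Zhao, M. Kolar, "Personalized federated learning: A unified framework and universal optimization techniques," arXiv preprint, 2021.

[13] L. Liu, D.-X. Zhou, "Analysis of regularized federated learning," arXiv:2411.01548.

[14] Z. Wan, S. Vlaski, "Decentralized multitask learning over learned task graphs," arXiv:2608.26989.

[15] Y. Carmon, J. Duchi, O. Hinder, A. Sidford, "Lower bounds for finding stationary points I," Math. Program., 2020.

[16] Y. Arjevani et al., "Lower bounds for non-convex stochastic optimization," Math. Program., 2023.

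[17] Y. Lu, C. De Sa, "Optimal complexity in decentralized training," ICML, 2021.

[18] B. Woodworth, B. Bullins, O. Shamir, N. Srebro, "The min-max complexity of distributed stochastic convex optimization with intermittent communication," COLT, 2021.

[19] S. Ghadimi, G. Lan, H. Zhang, "Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization," Math. Program., 2016.

[20] D. Davis, D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," SIAM J. Optim., 2019.

[21] S. Ghadimi, A. Ruszczyński, M. Wang, "A single timescale stochastic approximation method for nested stochastic optimization," SIAM J. Optim., 2020.

[22] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford, "Complexity of highly parallel non-smooth convex optimization," NeurIPS, 2019.

[23] Y. Arjevani, O. Shamir, "Communication complexity of distributed convex learning and optimization," NeurIPS, 2015.

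[24] E. Goles, J. Olivos, "Periodic behaviour of generalized threshold functions," Discrete Math., 1980.

[25] S. Ghadimi, G. Lan, "Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, II," SIAM J. Optim., 2013.

## Appendix

### A. Technicalities

Let $\pi$ be a positive probability vector on the clients, and write $\langle X,Y\rangle_\pi=\sum_k\pi_k\langle x_k,y_k\rangle$. Call $Q$ a *reversible generator* if its off-diagonal entries are nonpositive, its rows sum to zero, and $\pi_kQ_{kl}=\pi_lQ_{lk}$. Such a matrix is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\pi$. The matrices

$$
H_t=e^{-tQ},\qquad (I+aQ)^{-1}=\int_0^\infty e^{-r}H_{ar}\,dr\quad(a>0)
$$

are stochastic, self-adjoint contractions. Shifting the integration variable gives the entrywise inequality

$$
H_t(I+aQ)^{-1}\le e^{t/a}(I+aQ)^{-1}.
\tag{6}
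$$

**Lemma 2 (Threshold dynamics).** Let $P$ be stochastic and self-adjoint, and let $\delta,\delta'\in(0,1)$. Suppose that $S_0=\mathcal R$ and that, for $j=1,\dots,m$, sets of clients satisfy

$$
U_j\supseteq\{P1_{S_{j-1}}\ge\delta'\}\setminus X_j,\qquad
S_j\supseteq\big(\mathcal R\cap\{P1_{U_j}\ge1-\delta\}\big)\setminus X_j .
$$

If $S_m=\emptyset$, then $2\sum_j\pi(X_j)\ge\delta\pi(\mathcal R)-\delta'$.

*Proof.* Since $P$ is nonnegative, we may shrink the sets successively so that all the inclusions are equalities. For $S\subseteq\mathcal R$, define

$$
\Psi(S,U)=\langle1_S,P1_U\rangle_\pi-(1-\delta)\pi(S)-\delta'\pi(U).
$$

Before $X_j$ is removed, each update maximizes $\Psi$ in one argument with the other fixed. Removing $X_j$ lowers $\Psi$ by at most $\pi(X_j)$. Let $U_0$ contain all clients. Then $\Psi(S_0,U_0)=\delta\pi(\mathcal R)-\delta'$, whereas $\Psi(\emptyset,U_m)\le0$. ∎

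**Lemma 3 (Hidden frame).** Fix $N,n_0,M$, numbers $\sigma,\iota>0$, and $B\in\mathbb R^{N\times N}$. Let $\Xi\in\mathbb R^{N\times D}$ be uniform among matrices with orthonormal rows. A randomized procedure sees $Y_i=B\Xi+\sigma Z_i$ for $i\le n_0$, where all entries of the $Z_i$ are independent $\mathcal N(0,1/D)$ variables. It adaptively chooses $z_1,\dots,z_M$ and sees each $\Xi z_i$. With probability $1-o(1)$ as $D\to\infty$, uniformly over procedures,

$$
\|\Xi z_i\|\le\big(\sqrt{n_0}\,\|B\|_{\rm op}/\sigma+\iota\big)\|z_i\|\quad\text{for all }i.
$$

*Proof.* Put $a=\sqrt{n_0}/\sigma$. The normalized sum of the observations is $Y=aB\Xi+Z$, with $Z$ distributed as $Z_1$. If $n_0=0$, take $Y=Z$. The deviations of the $Y_i$ from their mean are independent of $(\Xi,Y)$, so they count as internal randomness.

In probability, $YY^\top\to I+a^2BB^\top$ and $\Xi Y^\top\to aB^\top$. The restriction of $\Xi$ to the row space $V_0$ of $Y$ therefore has norm

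$$
\|\Xi Y^\top(YY^\top)^{-1/2}\|_{\rm op}\le a\|B\|_{\rm op}+o_P(1).
$$

Reveal this restriction to the procedure, and set $V_i=V_{i-1}+\mathbb Rz_i$.

The law of $(\Xi,Y)$ is invariant under a common orthogonal map of $\mathbb R^D$. By induction, given everything seen before $z_i$ is answered, the law of $\Xi$ is invariant under orthogonal maps that fix $V_{i-1}$ pointwise. The new unit direction $e_i\in V_i\cap V_{i-1}^\perp$, if there is one, thus satisfies $\mathbb E\|\Xi e_i\|^2\le N/(D-N-M)$. Finally,

$$
\|\Xi|_{V_M}\|_{\rm op}\le\|\Xi|_{V_0}\|_{\rm op}+\Big(\sum_i\|\Xi e_i\|^2\Big)^{1/2},
$$

and Markov's inequality completes the proof. ∎

### B. Proof of Lemma 1

Let $\xi_t=G_b(W_t)-\nabla F(W_t)$ and $\delta_t=\nabla F(W_t)-\nabla F(W_{t-1})$. Then $E_t=(I-A)(E_{t-1}-\delta_t)+A\xi_t$, so

$$
AE_t=\Big[A(I-A)^tE_0+\sum_{i=1}^tA^2(I-A)^{t-i}\xi_i\Big]-\sum_{i=1}^tA(I-A)^{t-i+1}\delta_i .
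$$

Along an eigenvector of $A$ with eigenvalue $a\in(0,1]$, the last sum is a convolution whose kernel has $\ell_1$ norm at most $1$. By Young's inequality, its $|\!|\!|\cdot|\!|\!|$ norm is at most $\beta|\!|\!|D|\!|\!|$.

The terms in brackets are orthogonal in expectation. The rows of $\xi_i$ are conditionally independent and centered. Hence $\mathbb E\|H\xi_i\|^2\le\sigma^2\operatorname{tr}(H^2)/b$ for every fixed symmetric $H$. Since $\sum_{i\ge0}(1-a)^{2i}\le1/a$, the sum in brackets has second moment at most $\sigma^2\operatorname{tr}(A^3)/b$ for each $t$. The first term contributes at most $\mathbb E\|E_0\|^2\le N\sigma^2/b_0$ over all $t$. ∎

### C. Convergence of FedRM and dFedRM (Proof of Theorem 1)

Let $Y_t$ minimize the strongly convex function $J(Y)+\|Y-W_t\|^2/(2\mu)$, and let $\varphi_t$ be the minimum. Put $r_t=\|Y_t-W_t\|$ and $e_t=\mu\|AE_t\|$. Optimality gives $Y_t=A(W_t-\mu\nabla F(Y_t))$. Therefore

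$$
\|W_{t+1}-Y_t\|\le\tfrac18r_t+e_t,\qquad \|D_t\|\le\tfrac98r_t+e_t .
\tag{7}
$$

Using $Y_t$ as a candidate in the definition of $\varphi_{t+1}$ gives

$$
2\mu(\varphi_{t+1}-\varphi_t)\le-r_t^2+(\tfrac18r_t+e_t)^2 .
$$

Since $\varphi_0\le J(0)$ and $\varphi_K\ge\inf J$, summation yields

$$
|\!|\!|r|\!|\!|\le\sqrt{2\mu\Delta}+\tfrac18|\!|\!|r|\!|\!|+|\!|\!|e|\!|\!| .
$$

Lemma 1 and (7) give $|\!|\!|e|\!|\!|\le\frac9{56}|\!|\!|r|\!|\!|+\frac87\mu V$. Hence $\frac57|\!|\!|r|\!|\!|\le\sqrt{2\mu\Delta}+\frac87\mu V$. As $\operatorname{tr}A^3\le8^3\Gamma$, we obtain

$$
\frac{|\!|\!|r|\!|\!|^2+|\!|\!|D|\!|\!|^2}{K\mu^2}\le C\mathcal B,\qquad
\mathcal B:=\frac{\beta\Delta}K+\frac{\sigma^2\Gamma}b+\frac{N\sigma^2}{b_0}.
\tag{8}
$$

Write $W=W_{t^*}$, and let $\xi$ be the error of the final batch. As in (7), $\|\widehat W-W\|\le\frac98r_{t^*}+\mu\|\xi\|$. The definition of $\widehat W$ gives

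$$
\nabla J(\widehat W)=\nabla F(\widehat W)-\nabla F(W)-\xi+(W-\widehat W)/\mu .
$$

Thus $\mathbb E\|\nabla J(\widehat W)\|^2\le C\mathcal B$. The choices (4) satisfy $b_0\ge cn$ and $b\ge cn/K$. Substituting $K$ and using $\Gamma\le N$ proves the claim for FedRM.

This argument uses only that $\eta L$ is symmetric positive semidefinite. By (5), dFedRM is FedRM applied to an objective $\widetilde J$ whose coupling matrix $\widetilde Q$ is a function of $L$ and satisfies

$$
\eta L\preceq\widetilde Q\preceq\eta L+I/(\mu T).
$$

Neither the initial gap nor $\operatorname{tr}A^3$ increases, so $\mathbb E\|\nabla\widetilde J(\widehat W)\|^2\le C\mathcal B$. The two gradients differ by at most $\|\widehat W\|/(\mu T)$. Summing the increments and using (8) gives $\mathbb E\|\widehat W\|^2\le CK^2\mu^2\mathcal B$. Since $K\le T$, the claim follows for dFedRM. ∎

### D. The Hard Instances

Each link of our chain has two parts. First, the clients move a long distance in a common direction. This motion switches on a strong force with a hidden orientation. The Laplacian turns that force into a small deformation, which opens the next link. An algorithm can advance only after it has learned the deformation from noisy gradients.

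Fix a reversible generator $Q$ with weights $\pi$. From here on, $A$ denotes $(I+Q)^{-1}$.

**Definition.** Let $\gamma\ge1\ge\theta>0$. A *$(\gamma,\theta)$-design* consists of a set $\mathcal R$ of *readers* with $\pi(\mathcal R)\ge\theta$, and vectors $\mathbf b_k,\mathbf r_k\in\mathbb R^N$. We require $\|\mathbf b_k\|\le\gamma$, $\|\mathbf r_k\|\le1$, $\mathbf r_k=0$ for $k\notin\mathcal R$, and the following.

- **(D1)** $\sum_lA_{kl}\langle\mathbf r_k,\mathbf b_l\rangle\ge\theta$ for all $k\in\mathcal R$.
- **(D2)** The matrix $\mathcal K_{kl}=A_{kl}|\langle\mathbf r_k,\mathbf b_l\rangle|$ is entrywise at most $\int H_t\,\nu(dt)$, for a nonnegative measure $\nu$ on $[0,\infty)$ with $\int e^{t/2}\nu(dt)\le4$.
- **(D3)** $\|\sum_lA_{kl}\tau_l\mathbf b_l\|\le2$ for all $k$ and all $\tau\in[0,1]^N$.

When $\gamma=1$, conditions (D2) and (D3) hold automatically, with $\nu(dt)=e^{-t}dt$. We write $c_\theta$ for positive quantities of the form $c\theta^C$.

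#### 1) The losses

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Fix a smooth odd function $h$ with $0\le h'\le1$, with $h(t)=t$ for $|t|\le1$, and with $h'(t)=0$ for $|t|\ge2$. Set

$$
\omega=c_0\theta^2,\qquad\Lambda=\gamma/\omega^2,
$$

where $c_0\le\frac12$ is a sufficiently small absolute constant.

A model is $w=(x_1,z_1,\dots,x_m,z_m)$, with each block in $\mathbb R^D$. The hidden parameters are unit vectors $v_j\in\mathbb R^D$ and matrices $\Xi_j\in\mathbb R^{N\times D}$ with orthonormal rows. For a radius $\varrho\ge\gamma$ chosen below, define the *positions* and *gates*

$$
p_j=\langle v_j,x_j\rangle\Big(1-\psi\big(\tfrac{\|x_j\|}{\varrho}\big)\Big),\qquad
g_{jk}=\psi\Big(\frac{\langle\mathbf r_k,\Xi_jz_j\rangle}\theta\Big)\Big(1-\psi\big(\tfrac{\|z_j\|}{16}\big)\Big),
$$

and put $g_{0k}=1$. The gates have two properties:

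$$
\begin{aligned}
&\langle\mathbf r_k,\Xi_jz_j\rangle\ge\theta/2\ \text{ and }\ \|z_j\|\le4&&\Longrightarrow\quad g_{jk}=1,\\
&\langle\mathbf r_k,\Xi_jz_j\rangle\le\theta\|z_j\|/32&&\Longrightarrow\quad g_{jk}=0\ \text{ and }\ \nabla g_{jk}=0.
\end{aligned}
\tag{9}
$$

Define

$$
\Phi_{jk}=\omega\big[p_j-(1-g_{j-1,k})h(p_j)\big]+4\gamma^2\,\psi\Big(\frac{p_j}\Lambda\Big)\,h\Big(\frac{\langle\mathbf b_k,\Xi_jz_j\rangle}{4\gamma^2}\Big),
$$

$$
f_k(w)=\sum_{j=1}^m\Big(\frac\omega{2\Lambda}\|x_j\|^2+\frac12\|z_j\|^2-\Phi_{jk}\Big),\qquad
\mathcal J(W)=\sum_k\pi_kf_k(w_k)+\frac12\langle W,QW\rangle_\pi .
$$

The gradient $\mathcal G$ of $\mathcal J$ for $\langle\cdot,\cdot\rangle_\pi$ has rows $\nabla f_k(w_k)+(QW)_k$. Two coefficients in $[0,1]$ occur in it:

$$
\phi_{jk}=1-(1-g_{j-1,k})h'(p_j),\qquad
\tau_{jk}=\psi\Big(\frac{p_j}\Lambda\Big)h'\Big(\frac{\langle\mathbf b_k,\Xi_jz_j\rangle}{4\gamma^2}\Big).
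$$

**Lemma 4 (Regularity).** Each $f_k$ is $C_0$-smooth for an absolute constant $C_0$. Moreover, $\mathcal J(0)-\inf\mathcal J\le m\gamma/\omega$.

*Proof.* We have $\|\nabla p_j\|\le C$, $\|\nabla^2p_j\|_{\rm op}\le C/\varrho$, $\|\nabla g_{jk}\|\le C/\theta$ and $\|\nabla^2g_{jk}\|_{\rm op}\le C/\theta^2$. Regard $\Phi_{jk}$ as a function of $(z_{j-1},p_j,z_j)$. Since $\omega\le\theta^2$ and $\Lambda\ge\gamma$, its second derivatives are bounded by $C$, and $|\partial\Phi_{jk}/\partial p_j|\le C\gamma$. As $\varrho\ge\gamma$, the Hessian of $f_k$ is block tridiagonal with blocks of norm at most $C$.

For the gap, note that $\mathcal J(0)=0$. The first term of $\Phi_{jk}$ is at most $\omega\|x_j\|$, and

$$
\frac\omega{2\Lambda}\|x_j\|^2-\omega\|x_j\|\ge-\frac{\omega\Lambda}2=-\frac\gamma{2\omega}.
$$

The second term equals $\langle y_k,z_j\rangle$, where $y_k=t_k\Xi_j^\top\mathbf b_k$ for some $t_k\in[0,1]$. Let $z$ collect the clients' blocks $z_j$. By (D3),

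$$
\tfrac12\langle z,(I+Q)z\rangle_\pi-\langle y,z\rangle_\pi\ge-\tfrac12\langle y,Ay\rangle_\pi\ge-\gamma .
$$

The coupling of the $x$ blocks is nonnegative. Summing over $j$ and using $\omega\le\frac12$ finishes the proof. ∎

**Lemma 5 (Large gradient).** There is a choice of $\varrho$, independent of $D$, with the following property. If $g_{mk}(w_k)=0$ for every $k$, then $\|\mathcal G\|_\pi^2\ge c_\theta$.

*Proof.* We may assume $\|\mathcal G\|_\pi\le1$. A second subscript $k$ denotes evaluation at $w_k$, and omitting it gives the array over all clients. Let $\mathcal G_j^x$ and $\mathcal G_j^z$ be the blocks of $\mathcal G$, and let $|\cdot|$ denote the vector of row norms. Put $P=(I+(\Lambda/\omega)Q)^{-1}$.

*Step 1: the equilibrium equations.* The $x_j$ block of the gradient gives

$$
x_j=(\Lambda/\omega)\,P\big(\nabla_{x_j}\Phi_j+\mathcal G_j^x\big).
\tag{10}
$$

Hence $\|x_{jk}\|\le(\Lambda/\omega)(C\gamma+\max_l\pi_l^{-1/2})$, with $C$ independent of $\varrho$. Choose $\varrho$ larger than four times this bound. The cutoff is then inactive, and $p_{jk}=\langle v_j,x_{jk}\rangle$.

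Let $e_j=|A\mathcal G_j^z|$. The gate in $\Phi_{j+1,k}$ contributes a vector of norm at most $C\omega/\theta\le\theta/8$ to the $z_j$ block. Therefore

$$
\Big\|z_{jk}-\Xi_j^\top\sum_lA_{kl}\tau_{jl}\mathbf b_l\Big\|\le\frac\theta8+e_{jk},\qquad\|z_{jk}\|\le3+e_{jk},
\tag{11}
$$

where the second inequality uses (D3).

The derivative of $\Phi_{jk}/\omega$ in $p_j$ is $\phi_{jk}$ plus a term of absolute value at most $C\gamma\|z_{jk}\|/(\omega\Lambda)=C\omega\|z_{jk}\|$. Project (10) on $v_j$ and use (11). For small $c_0$,

$$
p_j/\Lambda\ge P\phi_j-C\omega-e'_j,\qquad e_j'=P\big(e_j+|\mathcal G_j^x|/\omega\big).
\tag{12}
$$

Set $\delta=\theta/64$, $\delta'=\delta\theta/2$ and $e_j''=e_j+\mathcal K(2e_j'+e_j)$. Define

$$
U_j=\{k:\phi_{jk}=1\},\qquad S_j=\{k\in\mathcal R:g_{jk}=1\},\qquad X_j=\{e_j'>\delta'/3\}\cup\{e_j''>\theta/8\}.
$$

Then $S_0=\mathcal R$, $S_m=\emptyset$ and $\phi_j\ge1_{U_j}\ge1_{S_{j-1}}$.

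*Step 2: open gates start the next motion.* Suppose $k\notin X_j$ and $(P1_{S_{j-1}})_k\ge\delta'$. For small $c_0$, (12) gives $p_{jk}\ge\Lambda\delta'/3\ge2$. Thus $h'(p_{jk})=0$, and $k\in U_j$.

*Step 3: a completed motion opens the gates.* Let $y=P(1-1_{U_j})$. By (6) and (D2), we have $\mathcal Ky\le4y$ and $\mathcal K\mathbf 1\le4$.

Note that $1-\psi(t)\le2(1-t)_+$. The factor $h'$ in $\tau_{jk}$ equals $1$ unless $\|z_{jk}\|>4$, which by (11) requires $e_{jk}>1$. With (12), this gives

$$
1-\tau_j\le2y+C\omega+2e_j'+e_j .
$$

By (D1) and (11), every reader $k$ satisfies

$$
\langle\mathbf r_k,\Xi_jz_{jk}\rangle\ge\theta-\big(\mathcal K(1-\tau_j)\big)_k-\frac\theta8-e_{jk}\ge\frac{7\theta}8-8y_k-C\omega-e''_{jk}.
$$

Suppose $y_k\le\delta$ and $k\notin X_j$. For small $c_0$, the right side is at least $\theta/2$. Also $\|z_{jk}\|\le4$, since $e_{jk}\le e_{jk}''\le\theta/8$. By (9), $k\in S_j$.

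*Step 4: counting exceptions.* Steps 2 and 3 verify the hypotheses of Lemma 2, so $\sum_j\pi(X_j)\ge\delta'/2$. For $\|\cdot\|_\pi$, the operators $A$ and $P$ have norm at most $1$, and $\mathcal K$ has norm at most $4$. Markov's inequality gives

$$
c_\theta\,\pi(X_j)\le\|\mathcal G_j^x\|_\pi^2+\|\mathcal G_j^z\|_\pi^2 .
$$

Summing over $j$ proves the lemma. ∎

#### 2) Embedding into the FMTL problem

Put $c_1=1/(C_0+1)$, $\beta_0=c_1\beta$ and $Q_0=\eta L/\beta_0$. A *profile* is a positive unit vector $u\in\mathbb R^N$ such that the numbers $q_k=(Q_0u)_k/u_k$ lie in $[-1,1]$. A profile defines the reversible generator

$$
Q=\operatorname{diag}(u)^{-1}\big(Q_0-\operatorname{diag}(q)\big)\operatorname{diag}(u),\qquad\pi_k=u_k^2 .
$$

The constant profile gives $Q=Q_0$ and uniform $\pi$.

**Lemma 6 (Lower bounds from designs).** Take a profile and a $(\gamma,\theta)$-design for its generator. Let $B$ have rows $u_k\mathbf b_k^\top$.

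(a) We have
$$
\mathcal E^*\ge c_\theta\min\left\{\frac{\beta\Delta}\gamma,\ \sqrt{\frac{\beta\Delta\sigma^2}{\gamma\|B\|_{\rm op}^2\,n}}\right\}.
$$

(b) If $\mathbf b_k=0$ for every reader $k$, then $\mathcal E^*\ge c_\theta\,\beta\Delta/(\gamma T)$.

*Proof.* For $\varepsilon>0$, set $s_k=\varepsilon u_k/\beta_0$ and

$$
F_k(w)=\beta_0\Big(s_k^2f_k(w/s_k)-\frac{q_k}2\|w\|^2\Big).
$$

These functions are $\beta$-smooth. If $\widetilde W$ has rows $w_k/s_k$, direct substitution gives

$$
J(W)=\frac{\varepsilon^2}{\beta_0}\mathcal J(\widetilde W),\qquad\|\nabla J(W)\|=\varepsilon\|\mathcal G(\widetilde W)\|_\pi .
\tag{13}
$$

By Lemma 4, Assumption 2 holds whenever

$$
m\le\beta_0\omega\Delta/(\gamma\varepsilon^2).
\tag{14}
$$

We describe all queries in the rescaled coordinates. Draw the $v_j$ and $\Xi_j$ independently and uniformly.

*The oracle.* The $z_j$ block of $\nabla F_k$ contains the term $-\tau_{jk}\,\varepsilon u_k\Xi_j^\top\mathbf b_k$. Each query draws independent vectors $\zeta_1,\dots,\zeta_m\sim\mathcal N(0,I_D/D)$. For the largest $j$ with $\psi(p_j/\Lambda)>0$, if there is one, the oracle replaces that term by

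$$
-\tau_{jk}\big(\varepsilon u_k\Xi_j^\top\mathbf b_k+\sigma\zeta_j\big).
\tag{15}
$$

All other terms are exact. This oracle satisfies Assumption 3.

The *level-$j$ oracle* is defined in the same way after deleting all $\Phi_{ik}$ with $i>j$, with the noisy index chosen among $1,\dots,j$. Call a query by client $k$ *$j$-safe* if

$$
|p_i|\le1\quad(i>j),\qquad\langle\mathbf r_k,\Xi_iz_i\rangle\le\theta\|z_i\|/32\quad(i\ge j).
$$

By (9) and $\Lambda\ge4$, the true oracle and the level-$j$ oracle agree on $j$-safe queries.

*The ideal run.* Step $t$ consists of the $t$-th query of every client. Regard the output as step $n+1$. We will split these steps into at most $m$ consecutive phases. In the *ideal run*, phase $j$ is answered by the level-$j$ oracle.

Suppose that every ideal query of phase $j$ is $j$-safe, for all $j$. Then the true and ideal runs coincide by induction, and all gates $g_{mk}$ vanish at the output. Lemma 5 and (13) give $\|\nabla J(\widehat W)\|^2\ge c_\theta\varepsilon^2$. It therefore suffices to show that safety holds with probability $1-o(1)$ as $D\to\infty$, uniformly over algorithms. Averaging over the hidden parameters then gives $\mathcal E^*\ge c_\theta\varepsilon^2$.

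Ideal queries in phase $j$ are independent of $(v_i,\Xi_i)$ for $i>j$. For these indices, $\mathbb Ep_i^2\le\varrho^2/D$, and the conditional mean of $\|\Xi_iz_i\|^2$ is $N\|z_i\|^2/D$. A union bound handles every safety condition except the one on $\Xi_j$ in phase $j$.

*Part (a).* Use phases of $n_0+1$ steps, where

$$
n_0=\Big\lfloor\frac{\theta^2\sigma^2}{64^2\varepsilon^2\|B\|_{\rm op}^2}\Big\rfloor .
$$

Answers before phase $j$ do not involve $\Xi_j$. Within phase $j$, either $\tau_{jk}=0$ or (15) is applied at index $j$. The queries of that phase thus depend on $\Xi_j$ only through $n_0$ noisy copies of $\varepsilon B\Xi_j$ and the products $\Xi_jz_j$ at earlier queries. Lemma 3 with $\iota=\theta/64$ gives the remaining safety condition.

Let $m$ be the largest integer satisfying (14). If $m\ge1$, then

$$
m(n_0+1)\ge c_\theta\,\frac{\beta\Delta\sigma^2}{\gamma\|B\|_{\rm op}^2\,\varepsilon^4}.
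$$

Take $\varepsilon^2$ to be a small enough $c_\theta$ times the minimum in (a). Then $m\ge1$ and $m(n_0+1)\ge n+1$, as required.

*Part (b).* Let the phases be the rounds, with the output as phase $m=T+1$. Choose $\varepsilon$ so that (14) is an equality. A reader's level-$j$ oracle does not involve $\Xi_j$, and no messages arrive during a round. The reader's queries in phase $j$ are thus independent of $\Xi_j$, and the union bound above applies to them. Likewise, the output is independent of $\Xi_{T+1}$. For other clients the remaining condition is trivial, since $\mathbf r_k=0$. ∎

### E. Lower Bound for Nonconvex Cases (Proof of Theorem 2)

It suffices to prove four bounds separately, since their maximum is at least a quarter of their sum.

#### 1) The term $N\sigma^2/n$

Let $d=1$, and let $o_1,\dots,o_N$ be an orthonormal eigenbasis of $L$. Take $y=(\sigma/\sqrt n)\sum_j\pm o_j$ with independent uniform signs. Put $F_k(w)=\frac\beta2w^2-y_kw$, with additive $\mathcal N(0,\sigma^2)$ gradient noise. The initial gap is at most $N\sigma^2/(2\beta n)\le\Delta$.

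The answers are equivalent to $n$ samples from $\mathcal N(y,\sigma^2I)$. Every test of one sign errs with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. Hence every estimator $\hat y$ satisfies

$$
\mathbb E\langle\hat y-y,o_j\rangle^2\ge0.15\,\sigma^2/n\qquad\text{for all }j.
\tag{16}
$$

Now $\nabla J(\widehat W)=\hat y-y$ for $\hat y=(\beta I+\eta L)\widehat W$. Summing over $j$ gives the bound.

#### 2) The cubic term

Use the constant profile, so that $Q=Q_0$ is symmetric. Define

$$
\Gamma_*=\max_{0<t\le1}t^3\operatorname{tr}H_t ,
$$

and let $t=2s$ attain the maximum. Thus $s\le\frac12$. Testing $t=(1+\eta\lambda_j/\beta_0)^{-1}$ shows that $\Gamma_*\ge c\,\underline\Gamma$.

For every $t>0$ we have $\operatorname{tr}H_t\le\Gamma_*(t^{-3}+1)$. For $t\le1$ it follows that

$$
\operatorname{tr}(I+tQ)^{-4}=\frac16\int_0^\infty r^3e^{-r}\operatorname{tr}H_{rt}\,dr\le\frac76\Gamma_*t^{-3}.
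$$

Also $e^{-x}\le13(1+x)^{-4}$ for $x\ge0$. The matrix $H_t$ is positive semidefinite, and its diagonal is nonincreasing in $t$. The definition of $\chi$ therefore gives

$$
(H_t)_{kl}\le\bar p\,\max\{t^{-3},1\}\quad\text{for all }t>0,\qquad\bar p:=16\chi\Gamma_*/N .
\tag{17}
$$

The numbers $(2s)^3(H_{2s})_{kk}$ are at most $\bar p$ and have mean $\bar p/(16\chi)$. Let $\mathcal R$ be the set of clients where they are at least $\bar p/(32\chi)$. Then $\pi(\mathcal R)\ge1/(32\chi)$. With $\mathbf e_k$ the standard basis vectors, set

$$
\gamma=\frac1s,\qquad\theta=\frac1{512\chi},\qquad\mathbf b_k=\sqrt{s/\bar p}\;H_{s/2}\mathbf e_k,\qquad\mathbf r_k=s\,\mathbf b_k\,1_{\mathcal R}(k).
$$

Then $\langle\mathbf b_k,\mathbf b_l\rangle=(s/\bar p)(H_s)_{kl}\ge0$, and (17) gives the required norm bounds. We check the three conditions.

*(D1).* For a reader $k$, the sum equals

$$
\frac{s^2}{\bar p}\int_0^\infty e^{-t}(H_{t+s})_{kk}\,dt\ge\frac{s^3}{\bar p}e^{-1/2}(H_{2s})_{kk}\ge\theta .
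$$

*(D2).* We have $\mathcal K_{kl}\le(s^2/\bar p)\int_0^\infty e^{-t}(H_t)_{kl}(H_s)_{kl}\,dt$. Apply (17) to $H_s$ when $t\le s$, and to $H_t$ when $t>s$. Entrywise,

$$
\mathcal K\le\frac1s\int_0^sH_t\,dt+s^2\Big(\frac1{2s^2}+\frac1e\Big)H_s .
$$

The corresponding measure has mass at most $2$ and is supported in $[0,\frac12]$.

*(D3).* All inner products are nonnegative, so the squared norm is at most

$$
\frac s{\bar p}(AH_sA)_{kk}=\frac s{\bar p}\int_0^\infty te^{-t}(H_{t+s})_{kk}\,dt\le s\Big(\frac1{2s}+1\Big)\le1 .
$$

Finally, $\gamma\|B\|_{\rm op}^2=1/(N\bar p)\le1/\Gamma_*$. With $Z=\sqrt{\beta\Delta\sigma^2\Gamma_*/n}$, Lemma 6(a) gives

$$
\mathcal E^*\ge c\chi^{-C}\min\{s\beta\Delta,\ Z\}.
$$

If $Z>s\beta\Delta$, then $Z<\sigma^2\Gamma_*/(sn)\le2N\sigma^2/n$, because $\Gamma_*\le(2s)^3N$. In that case part 1 applies. In both cases $\mathcal E^*\ge c\chi^{-C}Z$.

#### 3) The eigenvalue count

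Let $\Pi$ project onto the eigenvectors of $Q_0$ with eigenvalue at most $1$. Its rank is $N_0$. Put $a_k=\|\Pi\mathbf e_k\|$, which is positive because $\Pi\mathbf 1=\mathbf 1$. Since $\Pi_{kl}\le a_ka_l$ and the off-diagonal entries of $Q_0$ are nonpositive,

$$
(Q_0a)_k\le(Q_0\Pi)_{kk}/a_k\le a_k .
$$

Hence $\tilde u=2(I+Q_0)^{-1}a$ satisfies $\tilde u\ge a$ and $|Q_0\tilde u|=|2a-\tilde u|\le\tilde u$ entrywise. Also $N_0\le\|\tilde u\|^2\le4N_0$. Thus $u=\tilde u/\|\tilde u\|$ is a profile.

Take $\gamma=1$ and $\mathbf b_k=\Pi\mathbf e_k/\tilde u_k$. The numbers $y_k=\sum_lA_{kl}\langle\mathbf b_k,\mathbf b_l\rangle$ are at most $1$, and

$$
\sum_k\pi_ky_k=\frac{\operatorname{tr}\big(\Pi\,(I+Q_0-\operatorname{diag}(q))^{-1}\big)}{\|\tilde u\|^2}\ge\frac1{12}.
$$

To see the inequality, note that $M=I+Q_0-\operatorname{diag}(q)$ is symmetric and similar to $I+Q$, hence positive definite. Every unit vector $o$ in the range of $\Pi$ then has $o^\top M^{-1}o\ge1/(o^\top Mo)\ge\frac13$.

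Consequently, $\mathcal R=\{k:y_k\ge\frac1{24}\}$ and $\mathbf r_k=\mathbf b_k1_{\mathcal R}(k)$ give a $(1,\frac1{24})$-design. Here $B=\Pi/\|\tilde u\|$, so $\|B\|_{\rm op}^2\le1/N_0$. Lemma 6(a) and the hypothesis on $n$ give $\mathcal E^*\ge c\sqrt{\beta\Delta\sigma^2N_0/n}$.

#### 4) The number of rounds

Let $\beta'=\min\{\beta,\eta\lambda_{\rm med}\}$, and assume $\beta'>0$. Carry out Appendix D with $\beta'$ in place of $\beta$ and with the constant profile. At least half of the eigenvalues of $Q$ are at least $1$, so $\operatorname{tr}A\le3N/4$. For a uniformly random set $\mathcal H$ of clients,

$$
\mathbb E\,\frac1N\sum_{k\notin\mathcal H}(A1_{\mathcal H})_k=\frac14\Big(1-\frac{\operatorname{tr}A}N\Big)\ge\frac1{16}.
$$

For some $\mathcal H$, the set $\mathcal R=\{k\notin\mathcal H:(A1_{\mathcal H})_k\ge\frac1{32}\}$ therefore has $\pi(\mathcal R)\ge\frac1{32}$. The vectors $\mathbf b_k=1_{\mathcal H}(k)\mathbf e_1$ and $\mathbf r_k=1_{\mathcal R}(k)\mathbf e_1$ form a $(1,\frac1{32})$-design. Lemma 6(b) gives $\mathcal E^*\ge c\beta'\Delta/T$. This completes the proof of Theorem 2. ∎

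### F. Strongly Convex Cases (Proof of Proposition 1)

Let $M=\alpha I+\eta L$. In the variable $M^{1/2}W$, the objective is $1$-strongly convex and $(\beta/\alpha)$-smooth. One round supplies an unbiased gradient of variance at most $v=\sigma^2\operatorname{tr}(M^{-1})/R$.

For such a problem with initial gap $\Delta$, the multistage method of [25] reaches expected gap $\varepsilon\le\Delta/2$ in $O(\sqrt{\beta/\alpha}\log(\Delta/\varepsilon)+v/\varepsilon)$ iterations. For large $T$, the error is therefore $O(v/T)=O(\sigma^2\Gamma_{\rm sc}/(\alpha n))$.

For the lower bound, use the instance of Appendix E.1 with $\alpha$ in place of $\beta$. Its initial gap is at most $\Delta$ for large $T$. With $\hat y=M\widehat W$,

$$
J(\widehat W)-\min J=\frac12\sum_j\frac{\langle\hat y-y,o_j\rangle^2}{\alpha+\eta\lambda_j},
$$

and (16) gives the matching bound. ∎
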